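# Lower Bounds for Structuring Approximate Causal Trees

Claude

*Autonomous unpublished manuscript*

A causal tree explains the dependencies among $n$ visible binary variables by binary hidden causes. Distributions generated by such trees can be learned in polynomial time. Pearl and Tarsi asked whether efficient modeling remains possible when the tree is only an approximation. We answer negatively in the worst case: unconditionally for procedures that work from estimated averages (statistical queries), and under hardness assumptions for procedures that examine samples.

We construct distributions within Kullback–Leibler divergence $n^{-1/100}$ of a causal tree in which every $n^{1/100}$ variables are independent fair coins. No procedure asking $2^{n^{1/100}}$ statistical queries of accuracy $2^{-n^{1/100}}$ can reliably come within total variation $0.99$ of them, even if it is told the topology and may return a model of any kind. If noisy parity in dimension $D$ cannot be solved in time $2^{O(\sqrt D)}$, then no polynomial-time procedure whose output can evaluate probabilities tolerates divergence $n^{-1/2+\delta}$, or approximates the best single-cause model within a polynomial factor. If noisy XOR is nearly exponentially hard, then tolerating divergence $n^{-\delta/50}$ with polynomially many samples takes time exceeding $2^{n^{1-\delta}}$, close to the cost of exhaustive search.

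## 1. Introduction: Hidden Causes, Exact Trees, and Approximate Trees

A physician who attributes several symptoms to one disease does not suppose that the disease accounts for every dependency among them. The explanation is accepted because what it leaves out is small. A procedure for discovering hidden causes should therefore work on data that are nearly, but not exactly, of the form it expects.

Pearl and Tarsi (1986) represented hidden causes as the internal nodes of a tree of binary variables, and reconstructed the tree from the correlations among its leaves. Their method needs precise correlations, and it needs the data to come from a tree. They closed by asking how approximate causal modeling could be carried out soundly and efficiently.

Two results encourage the hope that it can. First, precise correlations are unnecessary. Cryan, Goldberg, and Goldberg (2001) learn the distribution of any binary causal tree from samples in polynomial time, and Choo *et al.* (2022) give better bounds for symmetric trees. Second, when no variable is hidden, the data need not come from a tree. The procedure of Chow and Liu (1968) finds the best tree approximation to any distribution, and nearly does so from few samples (Bhattacharyya *et al.*, 2021).

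This paper shows that the two advantages cannot be combined. A perturbation that vanishes as the tree grows can erase every dependency of order up to a fixed power of $n$, while leaving the distribution as a whole almost unchanged. The tree remains an excellent model, and exhaustive search finds an equally good one from polynomially many observations. But a procedure that works from estimated averages needs exponentially many of them, or exponential accuracy (Theorems 1 and 2). For procedures that examine individual samples, we obtain lower bounds conditional on the hardness of noisy linear equations (Theorems 3–6).

Earlier negative results are of three kinds. Maximizing the likelihood over trees is NP-hard (Chor and Tuller, 2005; Roch, 2006), but this does not exclude a rough fit, or a fit by a model other than a tree. Mossel and Roch (2006), following Kearns *et al.* (1994), encoded noisy parity in trees with more than two values per node. Their instances are exact trees, and so have no binary counterpart. Finally, Diakonikolas, Kane, and Sun (2022) and Arulandu *et al.* (2025) proved statistical query bounds for perturbed product distributions, and the former also for Ising models. There a perturbation $\varepsilon$ forces an error larger only by a factor at most logarithmic in $1/\varepsilon$. Indeed, product distributions and mixtures of two balanced products can be learned efficiently with an error that vanishes with $\varepsilon$, independently of $n$ (Diakonikolas *et al.*, 2016). In our bounds the perturbation is polynomially small and the forced error is nearly the largest possible.

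Several tools are borrowed. Dachman-Soled *et al.* (2015) obtained query bounds by hiding a bounded function with no low-order Fourier coefficients. Noise sensitivity was used to produce such functions in Gaussian space by Diakonikolas *et al.* (2021), and polynomial inequalities were applied to the noise operator by Eskenazis and Ivanisvili (2020). Our deep tree is suggested by the recursive functions of Mossel and O'Donnell (2003), and by the work of Janson and Mossel (2004) and Koehler and Mossel (2021) on fragile information about the root of a tree.

Section 2 defines the task. Section 3 gives the unconditional bound and Section 4 the conditional ones. Section 5 discusses their limits. The longer proofs are in two appendices.

## 2. Problem Definition and Nomenclature

Assign a two-valued variable $y_i$ to each node of a tree with root $y_1$, and let $F(y_i)$ be the father of $y_i$. A distribution $Q$ on the $n$ leaves is *tree decomposable* if it is the marginal of a distribution

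$$\Pr(y_1)\prod_{i>1}\Pr[y_i\mid F(y_i)]. \tag{1}$$

It is *star decomposable* if one hidden node suffices. The link probabilities are unrestricted. In particular, independent trees can be joined at a dummy root to form one tree.

We compare distributions by the total variation $\mathrm{TV}$, by the divergence $\mathrm{KL}(P\|Q)=\sum P\ln(P/Q)$, and by the affinity $\mathrm{aff}(P,Q)=\sum\sqrt{PQ}$. We use the standard relations

$$1-\mathrm{TV}(P,Q)=\sum\min(P,Q)\le \mathrm{aff}(P,Q),\qquad 2\,\mathrm{TV}(P,Q)^2\le \mathrm{KL}(P\|Q), \tag{2}$$

$$\sum\big(\sqrt P-\sqrt Q\big)^2=2\big(1-\mathrm{aff}(P,Q)\big)\le \mathrm{KL}(P\|Q)\le\sum\frac{(P-Q)^2}{Q}. \tag{3}$$

Over independent blocks, divergences add and affinities multiply. Applying the same map to two distributions cannot increase their divergence. We write $P^m$ for $m$ independent copies of $P$.

A procedure *tolerates* $\varepsilon$ if it has the following property. Whenever the observed distribution $P$ satisfies $\mathrm{KL}(P\|Q)\le\varepsilon$ for some tree-decomposable $Q$, it returns, with probability at least $2/3$, a distribution $R$ such that

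$$\mathrm{TV}(P,R)\le 0.99. \tag{4}$$

The output need not be a tree. The procedure is *informed* if it is also given the topology of $Q$. By (2), our lower bounds apply as well to perturbations of size $\sqrt{\varepsilon}$ in total variation.

A *statistical query* of accuracy $\tau$ names a function $\phi$ of the visible variables, with $|\phi|\le1$, and may be answered by any number within $\tau$ of $E_P\phi$ (Kearns, 1998; Feldman *et al.*, 2017). Estimates of correlations, of joint probabilities of any order, and of the expected counts used in the EM algorithm are examples.

An output is *explicit* if it is a circuit that computes $R(x)$ from $x$. Trees with many-valued hidden nodes, their mixtures, and fully visible Bayesian networks all have this form. A *sampler* is a circuit that turns random bits into a draw from $R$.

The obstacle we study is computational, as a standard argument shows. Replace each parameter $\theta$ in (1) by $(\lfloor K\theta\rfloor+1)/(K+2)$. Since $2n$ nodes suffice, every probability $Q(x)$ keeps at least a fraction $e^{-4n/K}$ of its value, and becomes at least $(K+2)^{-n}$. For $K$ of order $n/\varepsilon$ there are $2^{O(n\log(n/\varepsilon))}$ such trees. Estimating the expected log-likelihood of each finds a tree whose divergence is within $\varepsilon$ of the best. This takes one statistical query of inverse polynomial accuracy per tree or, by Hoeffding's inequality, polynomially many samples in all.

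## 3. Trees Concealed from Low-Order Statistics

We first build a cause whose total effect on the leaves has constant size, but is carried almost entirely by interactions of high order.

For a function $f$ on $\{\pm1\}^N$, write $f=\sum_A\hat f(A)z_A$, where $z_A=\prod_{i\in A}z_i$. In this section and Appendix I, $E$, densities, and $\|f\|^2=Ef^2$ refer to the uniform distribution.

Take a complete tree of height $h$ in which every node above the bottom level has 128 sons. It has $N=128^h$ bottom nodes. Each node is *active* or *idle*. The sons of an idle node are idle. The sons of an active node are active independently with probability $r$, where

$$(1+r^2)^{128}=2,\qquad r=0.0736\ldots. \tag{5}$$

The $i$th bottom node emits a sign $z_i$, which is $+1$ if the node is active and a fair coin otherwise. Let $L_h=1+f_h$ be the density of $z$ when the root is active. Then

$$L_0=1+z_1,\qquad L_{h+1}=\prod_{a=1}^{128}\big(1+rf_h^{(a)}\big), \tag{6}$$

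where the $f_h^{(a)}$ are copies of $f_h$ on disjoint variables. The choice (5) keeps the size of $f_h$ fixed while its weight moves to higher orders.

**Lemma 1.** *For every $h$ we have $Ef_h=0$, $\|f_h\|=1$, $EL_h^3\le16$, and*

$$\sum_A\hat f_h(A)^2u^{|A|}\le\Big(\frac45\Big)^h\frac{u}{1-u},\qquad 0\le u<1. \tag{7}$$

Simply deleting the low-order terms of $f_h$ gives a function on which we have no useful pointwise bound, and so might produce negative probabilities. The next lemma removes these terms while keeping the function bounded. Both lemmas are proved in Appendix I.

**Lemma 2.** *Let $t\ge1$ be an integer with $(4/5)^h\le t^{-4}$. There is a function $g$ on $\{\pm1\}^N$ such that*

$$\hat g(A)=0\ \text{ for }|A|\le t,\qquad |g|\le3t^2,\qquad \|g-f_h\|\le14/t. \tag{8}$$

Given a large $n$, put

$$t=\lfloor n^{1/93}\rfloor,\qquad p=\frac1{6t^2},\qquad m=\big\lceil \sqrt t/p^2\big\rceil, \tag{9}$$

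and take the least $h$ allowed by Lemma 2. Since $4\ln128/\ln(5/4)<87$, we have $N\le128\,t^{87}$.

A *block* is the tree just described, with its root active with probability $p$, and with two visible leaves $x_{i,1},x_{i,2}$ under the $i$th bottom node. A vector $c\in\{1,2\}^N$ specifies which leaf of each pair shows $z_i$. The other leaf is an independent fair coin. For a function $f$ of $z$, write $f^c(x)=f(x_{1,c_1},\dots,x_{N,c_N})$. The density of a block is then $1+pf_h^c$.

Join $m$ independent blocks, all with the same $c$, at a dummy root. They have $2Nm=O(t^{91.5})$ leaves. Attach independent fair coins to bring the number up to $n$. Call the tree $T$ and its distribution $Q_c$. The topology of $T$ does not depend on $c$.

Now obtain $P_c$ by giving each block the density $1+pg^c$ instead. This is a density because $Eg=0$ and $|pg|\le1/2$. Since $1+pf_h^c\ge1/2$ and $mp^2\le2\sqrt t$, Eqs. (3) and (8) give

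$$\mathrm{KL}(P_c\|Q_c)\le 2mp^2\|g-f_h\|^2\le784\,t^{-3/2}.$$

Every nonconstant Fourier term of the density of $P_c$ has order greater than $t$. We have therefore proved:

**Theorem 1.** *For all sufficiently large $n$ and every $c$, the distribution $Q_c$ is decomposable on $T$ and $\mathrm{KL}(P_c\|Q_c)\le n^{-1/100}$. Under $P_c$, any $n^{1/100}$ or fewer of the variables are independent fair coins.*

Thus tests on pairs, triplets, or quadruples see no structure, even if their probabilities are known exactly. Yet for most pairs $c,c'$, the distributions $P_c$ and $P_{c'}$ hardly overlap, because $m$ blocks accumulate a large difference. Their deviations from uniformity are also nearly orthogonal, so any one query detects only an exponentially small fraction of them. These two facts yield the main result (see Appendix I).

**Theorem 2.** *Suppose a randomized procedure, which knows $T$ and the family $\{P_c\}$, asks at most $2^{n^{1/100}}$ statistical queries of accuracy $2^{-n^{1/100}}$ and returns an arbitrary distribution $R$. There is a rule for giving valid answers under which, for uniformly random $c$,*

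$$\Pr[\mathrm{TV}(P_c,R)\le0.99]\to0\qquad(n\to\infty).$$

*Hence, for large $n$, no such procedure tolerates $n^{-1/100}$, even if it is informed.*

The theorem places no limit on the computation performed between queries. Nor does it depend on some links being exactly singular. Each $Q_c$ is positive everywhere, so by continuity its links can be made positive and nonsingular with an arbitrarily small change in divergence.

## 4. Stars That Conceal Noisy Parities

We turn to procedures that may use their samples in any way. The plan is to convert noisy linear equations into observations of a distribution that is nearly a star.

Let $I$ be a finite set, let $\sigma:I\to\{\pm1\}$ be unknown, and let $0<\beta\le1$. Declare certain nonempty tuples over $I$ *admissible*. A *parity source*, given $w$, returns a uniform tuple $(i_1,\dots,i_w)$ and a sign $y$. The conditional mean of $y$ is $\beta\prod_a\sigma(i_a)$ if the tuple is admissible, and zero otherwise. A *blank source* returns a uniform tuple and an independent fair sign.

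Our star has one leaf for each pair $(i,b)\in I\times\{\pm1\}$. Call the pair *marked* if $b\sigma(i)=-1$. Let $\mu$ be the distribution of a list of $\ell$ independent uniform pairs $(i_a,b_a)$, where $\ell$ is Poisson with mean $\lambda$. A list determines the visible variables: a leaf equals 1 exactly when its pair occurs. Under $\mu$ the leaves are independent.

Put $z_a=b_a\sigma(i_a)$, $\kappa=e^{-\lambda/2}$, and $Z=1+\beta\kappa$. Call a set $A$ of positions admissible if $(i_a)_{a\in A}$ is. Define three distributions on lists, and thereby on the leaves, by

$$
\begin{aligned}
ZQ/\mu&=1+\beta2^{-\ell}\sum_{A\subseteq\{1,\dots,\ell\}}z_A,\\
ZP/\mu&=1+\beta2^{-\ell}\Big(1+\sum_{A\text{ admissible}}z_A\Big),\\
ZP_0/\mu&=1+\beta2^{-\ell}.
\end{aligned}\tag{10}
$$

The function $2^{-\ell}\sum_Az_A=\prod_a(1+z_a)/2$ indicates that no marked pair occurs. Hence $Q$ is star decomposable: its hidden cause, when present, silences the marked leaves. The distribution $P_0$ is a mixture of two known product distributions, and is easily sampled and evaluated.

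Let $\xi$ be the probability that a uniform tuple over $I$, whose length is Poisson with mean $\lambda/4$, is not admissible.

**Lemma 3.** *One call to the source suffices to draw from $P$ if it is a parity source, and the same procedure draws from $P_0$ if it is blank. If $\xi\le1/256$, the distributions on the leaves satisfy*

$$\mathrm{KL}(P\|Q)\le\beta^2\kappa\,\xi,\qquad 1-\mathrm{aff}(P,P_0)\ge\beta^2\kappa/512. \tag{11}$$

When $\xi$ is small, a suitable power $P^m$ is therefore close to the tree $Q^m$ and far from $P_0^m$. Modeling it reveals which source was used. Appendix II proves the lemma and derives the following theorems.

In the *noisy parity problem* one receives any number of independent pairs $(a,y)$, with $a$ uniform in $\mathbb F_2^D$. One must decide whether $y$ is an independent fair sign or $E[y\mid a]=\beta(-1)^{\langle s,a\rangle}$ for an unknown $s$. Here $\beta\in(0,1)$ is any fixed constant. The fastest known algorithms take time $2^{O(D/\log D)}$ (Blum *et al.*, 2003).

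**Theorem 3.** *Fix $\delta>0$. If an informed polynomial-time procedure with explicit output tolerates $n^{-1/2+\delta}$, then noisy parity can be solved in time $2^{O(\sqrt D)}$.*

The trees used are products of stars. They can also be written as two-state hidden Markov chains with position-dependent parameters. Under the same assumption, the Chow–Liu guarantee fails as soon as one variable is hidden.

**Theorem 4.** *Fix $a>0$. Suppose a procedure, given $\varepsilon$ and samples from an arbitrary $P$ on $d$ binary variables, runs in time polynomial in $d$ and $1/\varepsilon$, and returns with probability at least $2/3$ an explicit $R$ with*

$$\mathrm{KL}(P\|R)\le d^{\,a}\min_{Q\ \mathrm{star\ decomposable}}\mathrm{KL}(P\|Q)+\varepsilon .$$

*Then noisy parity can be solved in time $2^{O(\sqrt D)}$.*

In the *noisy $k$-XOR problem*, each equation consists of $k$ independent uniform indices in $\{1,\dots,v\}$ and a sign $y$. One must decide whether $y$ is independent and fair, or has conditional mean $\beta_0\prod_a\sigma(i_a)$ for an unknown $\sigma$. We use the following nearly exponential form of an assumption going back to Feige (2002) and Alekhnovich (2003).

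> *XOR hypothesis.* There is a $\beta_0\in(0,1)$ such that, for all $a,\delta>0$ and all sufficiently large $k$, the problem cannot be solved from $v^a$ equations in time $2^{v^{1-\delta}}$.

It agrees with the known algorithms and sum-of-squares lower bounds (Raghavendra *et al.*, 2017; Kothari *et al.*, 2017).

**Theorem 5.** *Assume the XOR hypothesis and fix $0<\delta<1/2$. No informed procedure that uses polynomially many samples and time $2^{n^{1-\delta}}$ tolerates $n^{-\delta/50}$, whether its output is explicit or a sampler.*

Finally, call a tree *symmetric* if its root is a fair bit and each link flips its input with some probability at most $1/2$, whatever that input is. The *$k$-sparse parity problem* is to distinguish the uniform distribution on $\{\pm1\}^d$ from a density $1+\beta z_J$, with $|J|=k$ unknown and $\beta\in(0,1)$ fixed. The known algorithms take time $d^{\Omega(k)}$ (Valiant, 2015).

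**Theorem 6.** *Suppose a polynomial-time procedure with explicit output, not told the topology, tolerates some $\varepsilon(n)=n^{-o(1)}$ when $Q$ is restricted to symmetric trees. Then there is a constant $a$ such that, for every fixed $k$, $k$-sparse parity can be solved in time $O(d^{\,a})$.*

## 5. Conclusions and Open Questions

The two limitations that Pearl and Tarsi identified in their method are of different kinds. Sampling error can be overcome at polynomial cost. A polynomially small departure from tree structure raises the number of statistical queries required to $2^{n^{\Theta(1)}}$. Under the XOR hypothesis, it leaves procedures with polynomially many samples little better off than exhaustive search. Neither bound is avoided by supplying the topology or by allowing a richer model as output.

The order of the perturbation cannot be improved beyond its exponent. A procedure using $s$ samples cannot notice a divergence much smaller than $1/s$, so that of Cryan *et al.* (2001) tolerates $n^{-C}$ for some constant $C$. Under the assumption of Theorem 3, the best exponent attainable in polynomial time with explicit output lies between $1/2$ and $C$. Its value remains open.

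Our bounds concern the worst case, and all the constructions use rare events. They do not settle what is possible when all link probabilities are bounded away from 0 and 1. We have also not proved an exponential bound for symmetric trees, or for arbitrary procedures with unlimited samples.

## Appendix I: Analysis of the Deep Tree

### I.1. *Proof of Lemma 1*

Since $L_h$ is a density, $Ef_h=0$. Let $W_h(u)$ be the left side of (7). Such generating functions multiply over disjoint sets of variables, so (6) gives

$$W_0(u)=u,\qquad W_{h+1}(u)=\Phi(W_h(u)),\qquad \Phi(u)=(1+r^2u)^{128}-1. \tag{I1}$$

By (5), $\Phi(1)=1$. Hence $\|f_h\|^2=W_h(1)=1$.

The coefficients of $\Phi$ are nonnegative and sum to 1. Its constant term is zero, and its linear coefficient is $128r^2<0.696$. Thus $\Phi(u)\le(3u+u^2)/4$ on $[0,1]$, and for $u<1$,

$$\frac{\Phi(u)}{1-\Phi(u)}\le\frac{u(3+u)}{(1-u)(4+u)}\le\frac45\cdot\frac u{1-u}. \tag{I2}$$

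Iterating (I2) proves (7).

Finally, $EL_0^3=4$, and in general $EL_h^3=4+Ef_h^3$. If $EL_h^3\le16$, then

$$EL_{h+1}^3\le(1+3r^2+12r^3)^{128}\le(1+r^2)^{384}\,e^{1536r^3}\le8e^{0.62}<16.\qquad\blacksquare$$

### I.2. *Proof of Lemma 2*

For $|\rho|\le1$, let $S_\rho f=\sum_A\rho^{|A|}\hat f(A)z_A$. This operator averages $f$ over independent sign flips of probability $(1-\rho)/2$. It therefore increases neither $\|f\|$ nor $\max|f|$.

Let $\eta=\cosh(1/t)$. For $j=0,\dots,t$, let $\omega_j$ be the value at $\eta$ of the $j$th Lagrange basis polynomial for the points $\cos(j\pi/t)$. Since $\eta>1$, the sign of $\omega_j$ is $(-1)^j$. The Chebyshev polynomial of degree $t$ equals $(-1)^j$ at the $j$th point, and equals $\cosh1$ at $\eta$. Put $\rho_j=\cos(j\pi/t)/\eta$. Interpolating the Chebyshev polynomial, and then the monomials, gives

$$\sum_j|\omega_j|=\cosh1<2,\qquad \sum_j\omega_j\rho_j^{\,i}=1\quad(0\le i\le t). \tag{I3}$$

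Moreover, $\rho_j^2/(1-\rho_j^2)\le1/\sinh^2(1/t)\le t^2$. By (7),

$$\|S_{\rho_j}f_h\|^2=W_h(\rho_j^2)\le(4/5)^ht^2\le t^{-2}. \tag{I4}$$

Let $\bar f=\min(f_h,t^2)$. Since $f_h\ge-1$, we have $|\bar f|\le t^2$. Also,

$$\|f_h-\bar f\|^2\le E\big[L_h^2\,\mathbf 1(L_h>t^2)\big]\le EL_h^3/t^2\le16/t^2. \tag{I5}$$

Define

$$g=\bar f-\sum_j\omega_jS_{\rho_j}\bar f.$$

By (I3), its coefficients of order at most $t$ vanish, and $|g|\le3t^2$. By (I3)–(I5),

$$\|g-f_h\|\le\frac4t+2\Big(\frac1t+\frac4t\Big)=\frac{14}t.\qquad\blacksquare$$

### I.3. *Proof of Theorem 2*

Write $\mathrm{Av}$ for an average over independent uniform vectors $c,c'$. Let $G=\|g\|^2$, so that $1/2\le G\le2$ for large $n$. A monomial of $g^c$ coincides with one of $g^{c'}$ exactly when both come from the same set $A$ and $c,c'$ agree on $A$. Therefore

$$\gamma(c,c'):=E[g^cg^{c'}]=\sum_A\hat g(A)^2\,\mathbf 1(c=c'\text{ on }A).$$

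By (8),

$$0\le\gamma\le G,\qquad \mathrm{Av}\,\gamma\le2^{-t}G. \tag{I6}$$

*A query detects few members of the family.* Let $\pi_c$ be the density of $P_c$. Independence of the blocks, and convexity in $\gamma$, give

$$0\le E[(\pi_c-1)(\pi_{c'}-1)]=(1+p^2\gamma)^m-1\le\frac\gamma G\,e^{mp^2G}\le\frac\gamma G\,e^{4\sqrt t}. \tag{I7}$$

Fix a query $\phi$. Say that it *detects* $c$ if $|E[(\pi_c-1)\phi]|>\tau$. Let $e_c$ be the sign of this expectation when $c$ is detected, and zero otherwise. By the Cauchy–Schwarz inequality, (I6), and (I7),

$$\tau\Pr[c\text{ is detected}]\le E\big[\phi\cdot \mathrm{Av}\,e_c(\pi_c-1)\big]\le\big\|\mathrm{Av}\,e_c(\pi_c-1)\big\|\le2^{-t/2}e^{2\sqrt t}. \tag{I8}$$

*An output fits few members of the family.* The block densities lie in $[1/2,3/2]$, where $(\sqrt a-\sqrt b)^2\ge(a-b)^2/6$. The affinity between the blocks for $c$ and $c'$ is therefore at most

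$$1-p^2\|g^c-g^{c'}\|^2/12=1-p^2(G-\gamma)/6.$$

By (I6), $\gamma\le G/2$ except with probability $2^{1-t}$. Hence

$$\mathrm{Av}\,\mathrm{aff}(P_c,P_{c'})\le\zeta:=e^{-\sqrt t/24}+2^{1-t}.$$

For any fixed distribution $R$, the Cauchy–Schwarz inequality gives

$$\mathrm{Av}\,\mathrm{aff}(R,P_c)=\sum_x\sqrt{R(x)}\;\mathrm{Av}\sqrt{P_c(x)}\le\big(\mathrm{Av}\,\mathrm{aff}(P_c,P_{c'})\big)^{1/2}\le\sqrt\zeta. \tag{I9}$$

By (2), $R$ satisfies (4) for at most a fraction $100\sqrt\zeta$ of the vectors $c$.

*The answering rule.* Answer each query by its uniform mean $E\phi$ whenever this is valid, and truthfully otherwise. Fix the random bits of the procedure, and consider the run in which every answer is $E\phi$. Its queries and its output do not depend on $c$. The actual run is identical unless one of these queries detects $c$. By (I8) and (I9), the probability of success is at most

$$2^{2n^{1/100}}\,2^{-t/2}e^{2\sqrt t}+100\sqrt\zeta .$$

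This tends to zero by (9). Averaging over the random bits completes the proof. $\blacksquare$

## Appendix II: Description and Analysis of the Reductions

Real parameters are computed to polynomially many bits, and simulations are stopped when they exceed their expected cost by a polynomial factor. These conventions change the acceptance probabilities below by $o(1)$. A modeling procedure is stopped if it exceeds its stated time or sample bound.

### II.1. *Proof of Lemma 3*

With probability $\beta\kappa/Z$, output a uniform list whose length is Poisson with mean $\lambda/2$. Its density relative to $\mu$ is $2^{-\ell}/\kappa$.

With the remaining probability $1/Z$, draw $\ell$ as in $\mu$ and choose a uniform subset $A$ of the positions. If $A$ is nonempty, obtain $(i_a)_{a\in A}$ and $y$ from the source, and choose $(b_a)_{a\in A}$ uniformly subject to having product $y$. Fill the other positions uniformly. Given $\ell$ and $A$, the density is $1+\beta z_A$ where $A$ is admissible and the source is a parity source, and is 1 otherwise. Averaging over $A$ and adding the first branch gives $P$ or $P_0$, as claimed.

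Under $\mu$, the $z_a$ are independent fair signs given $\ell$ and the indices, so the $z_A$ are conditionally orthonormal. Let $\xi_w$ be the probability that a uniform $w$-tuple is inadmissible. Since $Q\ge\mu/Z$ and $Z\geq1$, Eq. (3) gives

$$\mathrm{KL}(P\|Q)\le\beta^2\sum_\ell e^{-\lambda}\frac{\lambda^\ell}{\ell!}\,4^{-\ell}\sum_w\binom\ell w\xi_w=\beta^2e^{-3\lambda/4}\sum_w\frac{(\lambda/4)^w}{w!}\xi_w=\beta^2\kappa\xi. \tag{II1}$$

This holds for lists, and hence for the leaves.

The event $B$ that no marked leaf equals 1 is determined by the leaves, and

$$Q(B)=\kappa(1+\beta)/Z,\qquad P_0(B)=\kappa(1+\beta e^{-\lambda/4})/Z .$$

The empty tuple is inadmissible, so $e^{-\lambda/4}\le\xi\le1/2$. In the Euclidean norm over leaf configurations,

$$\big|\sqrt Q-\sqrt{P_0}\big|_2\ge\sqrt{Q(B)}-\sqrt{P_0(B)}\ge\sqrt{\frac\kappa2}\cdot\frac{\beta/2}{2\sqrt2}=\frac{\beta\sqrt\kappa}8 .$$

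By (3) and (II1), $|\sqrt P-\sqrt Q|_2\le\beta\sqrt\kappa/16$. Thus $|\sqrt P-\sqrt{P_0}|_2\ge\beta\sqrt\kappa/16$, which is the second part of (11). $\blacksquare$

### II.2. *Turning a Model into a Test*

**Lemma 4.** *Let $\mathrm{aff}(V,V_0)\to0$, where $V_0$ is positive and can be sampled and evaluated. Suppose a procedure given samples from $V$ returns, with probability at least $1/2$, an explicit $R$ with $\sum\min(V,R)\ge1/200$. Then a constant number of runs, further samples, and evaluations distinguish $V$ from $V_0$ with error at most $1/3$.*

*Proof.* Run the procedure and put $W=R/V_0$. Take a fresh observation $x_0$, and draw $x_1,\dots,x_{1000}$ from $V_0$. Accept if $W(x_0)$ strictly exceeds every other $W(x_j)$. Reject if there is no output. If the observations come from $V_0$, symmetry bounds the acceptance probability by $1/1001$, whatever function was returned.

Suppose they come from $V$ and that $R$ is as stated. Put $K=1/\mathrm{aff}(V,V_0)$. Then $V_0(W\ge K/2)\le2/K$, while

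$$V(W\ge K)\ge\frac1{200}-\sum_{W<K}\min(V,R)\ge\frac1{200}-\sum\sqrt{KV_0V}=\frac1{200}-K^{-1/2}.$$

The overall acceptance probability is thus at least $1/400-o(1)$. Repetition separates the two cases. $\blacksquare$

### II.3. *Proofs of Theorems 3 and 4*

We build a parity source with the Vandermonde device of Jain, Lin, and Saha (2024); see also Bangachev *et al.* (2024). By appending irrelevant random coordinates, assume $D=t^2$. Let $\mathbb F$ be the field with $2^t$ elements, and identify $\mathbb F^t$ with $\mathbb F_2^D$ as vector spaces over $\mathbb F_2$. Set

$$I=\mathbb F\times\mathbb F,\qquad \psi(\alpha,u)=u\cdot(1,\alpha,\dots,\alpha^{t-1}),\qquad \sigma(\alpha,u)=(-1)^{\langle s,\psi(\alpha,u)\rangle}.$$

The star has $d=2\cdot4^t$ leaves. A tuple is admissible if it contains at least $t$ distinct values of $\alpha$.

To answer a call, draw $\alpha_1,\dots,\alpha_w$ uniformly. If fewer than $t$ are distinct, draw the $u_j$ and $y$ uniformly. Otherwise take an example $(a,y)$ and choose a uniform solution of

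$$\sum_j\psi(\alpha_j,u_j)=a.$$

This linear map of $(u_1,\dots,u_w)$ is onto, so the $u_j$ are independent and uniform. Also $\prod_j\sigma(\alpha_j,u_j)=(-1)^{\langle s,a\rangle}$. The two cases of noisy parity therefore give a parity source and a blank source.

Let $\lambda=4Ct$ for a large constant $C$. In a tuple of Poisson length with mean $Ct$, the number $X$ of distinct $\alpha$'s is binomial, with mean $2^t(1-e^{-Ct/2^t})=Ct-o(1)$. Hence

$$\xi=\Pr[X<t]\le C^t\,E[C^{-X}]\le C^te^{-(1-1/C)EX}=e^{-(C-1-\ln C)t+o(1)}. \tag{II2}$$

Take $m=\lceil t/(\beta^2\kappa)\rceil$ copies. By Lemma 3,

$$\mathrm{KL}(P^m\|Q^m)\le2t\xi,\qquad \mathrm{aff}(P^m,P_0^m)\le e^{-t/512}. \tag{II3}$$

The number of leaves is $n=md=e^{(2C+\ln4+o(1))t}=2^{O(\sqrt D)}$.

For Theorem 3, choose $C$ so that $(C-1-\ln C)/(2C+\ln4)>1/2-\delta$. The divergence in (II3) is then at most $n^{-1/2+\delta}$ for large $t$. The topology of $Q^m$ does not depend on $s$ and can be supplied to the procedure. Lemma 4, with $V=P^m$ and $V_0=P_0^m$, solves noisy parity in time polynomial in $n$.

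For Theorem 4, with $a$ the exponent in its statement, choose $C$ so that $d^{\,a}\xi\le t^{-2}$ for large $t$. Apply the procedure to the single block $P$ with $\varepsilon=\beta^2\kappa/t^2$. It runs in time $2^{O(t)}$. When it succeeds,

$$\mathrm{KL}(P^m\|R^m)\le2m\beta^2\kappa/t^2\le4/t.$$

By (2), Lemma 4 applies to the explicit distribution $R^m$. $\blacksquare$

### II.4. *Proof of Theorem 5*

Suppose such a procedure exists and uses $n^a$ samples. Take a large odd $k$, and set

$$I=\{1,\dots,v\},\qquad \lambda=\frac\delta4\ln v,\qquad \beta=\beta_0^{\lambda/(k-2)}.$$

We require $k$ to be large enough that $\beta^2\ge e^{-\lambda/2}$. A tuple is admissible if its length satisfies $k^2\le w\le\lambda$.

An equation whose last two indices coincide is a uniform equation on $k-2$ indices, and one appears among $v$ equations on average. Since $k$ and $k-2$ are coprime, every admissible $w$ is a sum of $j\le\lambda/(k-2)$ terms equal to $k$ or $k-2$. Concatenate such equations and multiply their signs. Then replace the sign by a fair coin with probability $1-\beta/\beta_0^j$. For inadmissible $w$, return a uniform tuple and a fair sign. This implements the required source.

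For large $v$, the Poisson tail bounds give

$$\xi\le e^{-\lambda/4}\big(k^2\lambda^{k^2}+(e/4)^\lambda\big)\le e^{-\lambda/5}.$$

Take $m=\lceil\lambda/(\beta^2\kappa)\rceil\le2\lambda e^\lambda$ copies, so that $n=2vm\le v^{1+\delta/2}$. Lemma 3 gives

$$\mathrm{KL}(P^m\|Q^m)\le2\lambda e^{-\lambda/5}\le n^{-\delta/50},\qquad \mathrm{aff}(P^m,P_0^m)\le e^{-\lambda/512}.$$

The procedure runs in time at most $2^{v^{1-\delta/2}}$. If its output is explicit, Lemma 4 applies directly.

If its output is a sampler, we make it explicit as follows. Under $P^m$, the expected number of leaves equal to 1 is at most $m\lambda$. The set $\Gamma$ of configurations with at most $m\lambda^2$ ones therefore has probability at least $1-1/\lambda$, and

$$|\Gamma|\le(n+1)^{m\lambda^2}\le M:=\big\lceil2^{v^{\delta/3}}\big\rceil .$$

Run the sampler $M^3$ times and tabulate the empirical distribution $\tilde R$. The expected value of $\sum_\Gamma|\tilde R-R|$ is at most $M^{-1/2}$. Thus, if $R$ satisfies (4) for $P^m$, then $\sum\min(P^m,\tilde R)\ge1/200$ with probability $1-o(1)$, and Lemma 4 applies to $\tilde R$.

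In either case we solve noisy $k$-XOR from $v^{2a+4}$ equations in time $2^{v^{1-\delta/3}}$, for all large $v$. Neither exponent depends on $k$, which contradicts the hypothesis. $\blacksquare$

### II.5. *Proof of Theorem 6*

Put $\nu=d^{-1/k}$ and $q=\nu/(1+\nu)$. Given a sample $z$, independently set $x_j=1$ with probability $q(1+z_j)$, and $x_j=0$ otherwise. If $z$ is uniform, $x$ has the product distribution $P_0$ with means $q$.

Let $y_j=1$ when $x_j=1$, and $y_j=-\nu$ otherwise. Under $P_0$ these variables have mean 0 and variance $\nu$, and for uniform $z$ we have $y_j=E[z_j\mid x_j]$. In the parity case, therefore, $x$ has the distribution

$$P=P_0\,(1+\beta y_J),\qquad y_J=\prod_{j\in J}y_j .$$

Put $\theta=1/\nu-1$. The density of a bit with mean $1-q$, relative to one with mean $q$, is $1+\theta y_j$. Let $Q$ be obtained from $P_0$ by complementing all the bits in $J$ together with probability $p=\beta\theta^{-k}$. For large $d$ we have $p\le1/2$, and

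$$Q/P_0=1-p+p\prod_{j\in J}(1+\theta y_j)=1+\beta\sum_{\emptyset\ne A\subseteq J}\theta^{|A|-k}y_A\ \ge\ \tfrac12 .$$

The term $A=J$ is the one present in $P$. Orthogonality and (3) give

$$\mathrm{KL}(P\|Q)\le2\sum_{\emptyset\ne A\subsetneq J}\theta^{2(|A|-k)}\nu^{|A|}=O_k(\nu^{k+1}).$$

Since $P/P_0\le2$, we also have $1-\mathrm{aff}(P,P_0)\ge\beta^2\nu^k/12$. With $m=\lceil d\ln d\rceil$ copies, the affinity tends to zero and the divergence is $O_k(d^{-1/k}\ln d)$.

Finally, append a fair bit $x_0$ and add it modulo 2 to all the other variables. This preserves divergences and affinities, and turns $Q^m$ into a symmetric tree. Its root is copied to $x_0$. Each block has a hidden node, linked to the root with flip probability $p$. The leaves in $J$ hang from that node and the remaining leaves from the root, all with flip probability $q$.

There are $n=md+1\le d^3$ leaves. For fixed $k$ and large $d$, the divergence is at most $n^{-1/(4k)}\le\varepsilon(n)$. Lemma 4 now solves $k$-sparse parity in polynomial time, with an exponent independent of $k$. $\blacksquare$
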